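\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pt}{\mathrm{pt}}
\DeclareMathOperator{\Li}{L}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
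\numberwithin{equation}{section}

\title[Heralded exact retrieval]{The Optimal Output Dimension for Heralded Exact Retrieval of All Low-Dimensional Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quantum channel does phase retrieval in rank $k$ if it is injective on the positive semidefinite operators of rank at most $k$. Injectivity does not provide a physical operation that undoes the channel. We study channels $\Li(\C^n)\to\Li(\C^q)$ for which such an operation exists on every subspace of dimension at most $k$. The operation may depend on the subspace and may report failure, but when it reports success it returns the input exactly.

For $2\le k\le n$ and $0<\varepsilon<1$, we prove that the least $q$ allowing failure probability at most $\varepsilon$ is, up to universal constant factors,
\[
\min\{n,\;k^{3/2}\sqrt n/\varepsilon^2\}.
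\]
A nonzero success probability on every such subspace already forces $q\ge\min\{n,k^{3/2}\sqrt n/46\}$, so not even one dimension can be saved once $k\ge13n^{1/3}$. The upper bound comes from random channels. The lower bounds use spaces of matrices of bounded rank and the noncommutative Khintchine inequality. As a consequence, output dimension $O(k^{3/2}\sqrt n/\varepsilon^2)$ suffices to preserve the trace distance, the squared Bures--Wasserstein distance and the relative entropy of all pairs of states of rank at most $k$ up to a factor $1-\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}

A quantum channel whose output system is smaller than its input system must destroy information. An input can nevertheless survive if it is known to be simple, for instance to have low rank. There are two senses in which such an input might be retrievable. The first is mathematical: the output density operator determines the input. The second is physical: an operation on the single output system that we hold gives back the input system itself. This paper is about the second sense, and about how small the output system can be.

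The first sense comes from Frame Theory. Recovering a vector $x$, up to a phase, from the numbers $|\pair{y_a}{x}|$ amounts to the injectivity of a linear map on the operators $xx^*$. Replacing that map by a channel leads to the phase retrievable channels studied, for example, in \cite{LHN,HL}. Ch\'avez-Dom\'inguez and Isu \cite{CI} call a super operator \emph{$\cP_k$-phase retrievable} when, in effect, it is injective on the set $\cP_k$ of positive semidefinite operators of rank at most $k$. They characterize this property for channels through complementary channels. Building on \cite{HMW}, they construct $\cP_k$-phase retrievable channels on $\Li(\C^n)$ with output dimension about $\sqrt{8k(n-k)}$. They also show that $\cP_k$-phase retrieval is Lipschitz stable in the trace norm and, for positive maps, $\frac12$-H\"older stable on states in the Bures--Wasserstein distance.

The second sense has been studied with approximation errors. Winter \cite{Win} showed that output dimension $O(\sqrt n)$ suffices to approximately identify pure states; see also \cite{HW}. Harrow, Montanaro and Short \cite{HMS} showed that a random channel with output dimension $O(\sqrt{kn})$ nearly preserves the trace distance of a fixed pair of states of rank $k$. Closest to our problem is the \emph{universal subspace error correction} of Hayden and Penington \cite{HP1}. There the channel is fixed first, and every subspace of dimension $k=n^\alpha$ must have its own approximate decoder. The amortized cost is $(1+\alpha)/2$ output qubits per input qubit. If the decoders are required to be channels, then the approximation cannot be removed: exact correction of every two-dimensional subspace implies exact correction of the whole space \cite{HP2}, and hence rules out any compression.

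We show that the approximation can be removed if the decoder is allowed to announce, with small probability, that it has failed. Given a channel $\Phi:\Li(\C^n)\to\Li(\C^q)$ and a subspace $E\subseteq\C^n$, let $p(\Phi,E)$ be the largest $p$ for which some completely positive, trace non-increasing map $\cR$ satisfies
\[
\cR(\Phi(X))=pX\qquad\text{for all }X\in\Li(E).
\]
Thus the sender applies $\Phi$ without knowing $E$. A receiver who later learns $E$ obtains, with probability $p$, a success flag together with the exact input, including its entanglement with any other system. For one fixed subspace this is unambiguous, or probabilistic, error correction \cite{WC,KPP}. To our knowledge, the problem of achieving it on all subspaces of a given dimension with $q<n$ has not been considered before.

Our results are as follows. Scalars are complex, and $2\le k\le n$.
\begin{enumerate}[(a)]
\item The main result is Theorem \ref{thm:main}. For $0<\varepsilon<1$, the least $q$ for which some channel has $p(\Phi,E)\ge1-\varepsilon$ whenever $\dim E\le k$ is
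\[
\Theta\big(\min\{n,\;k^{3/2}\sqrt n/\varepsilon^2\}\big),
\]
with constants independent of $n$, $k$ and $\varepsilon$. For $k=n^\alpha$ and fixed $\varepsilon$, one unassisted use of a channel therefore needs asymptotically $\min\{1,(1+3\alpha)/2\}$ output qubits per input qubit.

\item The upper bound is attained by a random channel with $\lceil\sqrt{kn}\,\rceil$ Kraus operators (Theorem \ref{thm:upper}). The use of random isometries goes back to \cite{Win}. The additional ingredient is a matrix inequality that converts a spectral estimate into an exact decoder (Lemma \ref{lem:minorant}).

\item If $p(\Phi,E)$ is merely nonzero whenever $\dim E\le k$, then $q\ge\min\{n,k^{3/2}\sqrt n/46\}$ (Theorem \ref{thm:algebraic}). Compression thus ends at $k$ of order $n^{1/3}$, whereas the channels of \cite{CI} compress for $k$ up to a constant multiple of $n$. The exponent $3/2$ is the price of exactness: with a fixed approximation error, dimension $O(k\sqrt n)$ is enough in the same model (Remark \ref{rem:approximate}).

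\item The channels in (b), built for dimension $2k$, preserve the trace distance, the squared Bures--Wasserstein distance and the relative entropy of states of rank at most $k$ up to a factor $1-\varepsilon$ (Corollary \ref{cor:stability}).
\end{enumerate}
The construction is probabilistic, and we make no claim about efficient implementation.

\section{Notation and preliminaries}

We mostly use the notation of \cite{CI,Wat}. All Hilbert spaces are complex and finite-dimensional, and inner products are conjugate-linear in the first variable. We write $\Li(\cX)$, $\Herm(\cX)$ and $\Pos(\cX)$ for the linear, Hermitian and positive semidefinite operators on $\cX$. Schatten norms are denoted $\n{\cdot}_p$, and $\pair{A}{B}=\Tr(A^*B)$. For a subspace $E\subseteq\cX$ we regard $\Li(E)$ as a subspace of $\Li(\cX)$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

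Throughout, $\cX=\C^n$ and $\cY=\C^q$. Let $\Phi:\Li(\cX)\to\Li(\cY)$ be a channel with Kraus operators $\{A_a\}_{a\in\Sigma}$, and let $\cZ=\C^\Sigma$ be its environment. For $f\in\cZ$ put $A(f)=\sum_af_aA_a$. We define $T:\cX\otimes\cZ\to\cY$ and $G(x):\cZ\to\cY$ by
\[
T(x\otimes f)=G(x)f=A(f)x,
\]
and we set
\begin{equation}\label{eq:Gamma}
\Gamma=T^*T=\sum_{j,j'}e_je_{j'}^*\otimes G(e_j)^*G(e_{j'})=\sum_{a,a'}A_a^*A_{a'}\otimes e_ae_{a'}^*.
\end{equation}
This is the transpose of the Choi operator of the complementary channel $\Phi^c$. It has rank at most $q$. Trace preservation says that $\Tr_\cZ\Gamma=\one_\cX$, so that $\n{G(x)}_2=\n{x}$. Conversely, every $T$ with $\Tr_\cZ(T^*T)=\one_\cX$ defines a channel. We write $T_E$ for the restriction of $T$ to $E\otimes\cZ$, and $\Gamma_E=T_E^*T_E$.

\begin{definition}\label{def:exact}
For a nonzero subspace $E\subseteq\cX$, the \emph{retrieval probability} $p(\Phi,E)$ is the supremum of the numbers $p\ge0$ for which there is a completely positive, trace non-increasing map $\cR:\Li(\cY)\to\Li(E)$ with $\cR(\Phi(X))=pX$ for all $X\in\Li(E)$. We put
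\[
p_k(\Phi)=\inf\{p(\Phi,E):1\le\dim E\le k\}.
\]
The channel $\Phi$ is \emph{exactly $k$-retrievable} if $p(\Phi,E)>0$ whenever $1\le\dim E\le k$.
\end{definition}

Nothing is gained by letting $p$ depend on the input. Indeed, if $\cR(\Phi(xx^*))$ is a multiple of $xx^*$ for every $x\in E$, then each Kraus operator of $\cR\circ\Phi|_{\Li(E)}$ has every nonzero vector of $E$ as an eigenvector, and so is a scalar.

For an operator $B$ on a tensor product of two spaces, $B^{\pt}$ denotes a partial transpose. Its operator norm depends neither on the basis nor on which factor is transposed. We record two standard inequalities.

\begin{lemma}\label{lem:partial}
If $B\in\Pos(\C^k\otimes\cZ)$, then
\[
B\le k\,\one\otimes\Tr_{\C^k}B\qquad\text{and}\qquad\n{B^{\pt}}_\infty\le\n{\Tr_\cZ B}_\infty.
\]
\end{lemma}

\begin{proof}
For the second inequality we prove $\pm B^{\pt}\le\Tr_\cZ B\otimes\one$, where the factor $\cZ$ is transposed. Both operator inequalities are linear in $B$, so we may assume $B=vv^*$.

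If $v=\sum_ie_i\otimes v_i$ and $z=\sum_ie_i\otimes z_i$, then
\[
|\pair{v}{z}|^2\le k\sum_i|\pair{v_i}{z_i}|^2\le k\sum_{i,j}|\pair{v_j}{z_i}|^2,
\]
which is the first inequality. For the second, let $\sqrt{\lambda_i}$ be the Schmidt coefficients of $v$. In a suitable product basis, $\Tr_\cZ B\otimes\one\mp B^{\pt}$ is a direct sum of nonnegative scalars and of $2\times2$ blocks with diagonal entries $\lambda_i,\lambda_j$ and off-diagonal entries $\mp\sqrt{\lambda_i\lambda_j}$. These blocks are positive semidefinite.
\end{proof}

We finish with the results from the literature on which the main theorem depends.

\begin{theorem}[Flanders \cite{Fla}]\label{thm:Flanders}
Let $l\le n$. A linear space of complex $n\times l$ matrices, all of rank at most $h$, has dimension at most $nh$.
\end{theorem}

The next statement is the dual form of the noncommutative Khintchine inequality of degree two for the trace norm. The inequality of degree one is due to Lust-Piquard and Pisier \cite{LP}. A standard complex Gaussian variable $\gamma$ is normalized by $\Ex|\gamma|^2=1$.

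\begin{theorem}[{Haagerup--Pisier \cite[Sec.~3]{HaP}}]\label{thm:Khintchine}
Let $(\gamma_\alpha)$ and $(\gamma'_\beta)$ be finite families of standard complex Gaussian variables, all independent. Let $B_{\alpha\beta}$ and $D_{\alpha\beta}$ be square matrices of a common size. Then
\[
\Big|\sum_{\alpha,\beta}\pair{D_{\alpha\beta}}{B_{\alpha\beta}}\Big|\le C\mu\;\Ex\Big\|\sum_{\alpha,\beta}\overline{\gamma_\alpha}\,\gamma'_\beta B_{\alpha\beta}\Big\|_1,
\]
where $\mu$ is the largest of the four numbers
\[
\Big\|\sum D_{\alpha\beta}D_{\alpha\beta}^*\Big\|_\infty^{1/2},\quad
\Big\|\sum D_{\alpha\beta}^*D_{\alpha\beta}\Big\|_\infty^{1/2},\quad
\Big\|\sum e_\alpha e_\beta^*\otimes D_{\alpha\beta}\Big\|_\infty,\quad
\Big\|\sum e_\beta e_\alpha^*\otimes D_{\alpha\beta}\Big\|_\infty.
\]
\end{theorem}

\begin{theorem}[{see \cite[Chs.~5 and 6]{AS}}]\label{thm:Gaussian}
Let $h\le q$, and let $W$ be a $q\times h$ matrix of independent centered complex Gaussian entries of variance $1/q$.
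\begin{enumerate}[(a)]
\item We have $\Ex\n{W}_\infty\le C$. With probability at least $1/2$ we have $\n{W^*W-\one}_\infty\le C_0\sqrt{h/q}$, where $C_0$ is universal.
\item Suppose that $W$ belongs to a closed set $\mathcal G$ with probability at least $1/2$. Then, for $u>0$, its Frobenius distance from $\mathcal G$ exceeds $u$ with probability at most $e^{-qu^2}$.
\end{enumerate}
\end{theorem}

\section{Characterization of Exact Retrievability via Complementary Channels}

In \cite[Sec.~4]{CI}, phase retrievability is read off from the confusability graph of a complementary channel. The retrieval probability is read off from its Choi operator. The formula below is a reformulation of the Knill--Laflamme type conditions for probabilistic error correction \cite{WC,KPP}, and we include its short proof.

\begin{theorem}\label{thm:formula}
For every channel $\Phi$ and every nonzero subspace $E\subseteq\cX$,
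\[
p(\Phi,E)=\max\{\Tr\omega:\omega\in\Pos(\cZ),\ \one_E\otimes\omega\le\Gamma_E\}.
\]
The supremum in Definition \ref{def:exact} is attained.
\end{theorem}

\begin{proof}
Let $\cR$ have Kraus operators $K_1,\dots,K_J:\cY\to E$, and define $K:\cY\to E\otimes\C^J$ by $Ky=\sum_jK_jy\otimes e_j$. The map $\cR$ is trace non-increasing if and only if $K$ is a contraction.

The Choi operator of $X\mapsto pX$ has rank at most one. Hence $\cR(\Phi(X))=pX$ on $\Li(E)$ if and only if $K_jA_a|_E=m_{ja}\one_E$ for scalars with $\sum_{j,a}|m_{ja}|^2=p$. In terms of the matrix $M=(m_{ja})$, this says that $KT_E=\one_E\otimes M$ and $\Tr(M^*M)=p$.

For a given $M$, a contraction $K$ with $KT_E=\one_E\otimes M$ exists if and only if $\n{(\one_E\otimes M)z}\le\n{T_Ez}$ for every $z$. This is the condition $\one_E\otimes M^*M\le\Gamma_E$. Taking $\omega=M^*M$ gives the formula, and the maximum exists by compactness.
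\end{proof}

The constraint says that $X\mapsto\Phi^c(X)-\Tr(X)\omega^T$ is completely positive on $\Li(E)$. Thus $p(\Phi,E)$ is a quantum Doeblin coefficient, in the sense of \cite{Hir}, of the restricted complementary channel. The formula also shows that $p(\Phi,E)$ does not increase when $E$ is enlarged.

Let $\cN(E)$ be the smallest subspace of $\cZ$ such that $\ker T_E\subseteq E\otimes\cN(E)$. Equivalently, $\cN(E)$ is spanned by the vectors $(x^*\otimes\one)z$ with $x\in\cX$ and $z\in\ker T_E$. In particular, $E\subseteq E'$ implies $\cN(E)\subseteq\cN(E')$. Let $d(E)$ be the codimension of $\cN(E)$ in $\cZ$.

\begin{corollary}\label{cor:kernel}
For every nonzero subspace $E$, we have $p(\Phi,E)>0$ if and only if $d(E)>0$. Moreover, $d(E)\le q/\dim E$.
\end{corollary}

\begin{proof}
If $\omega\ge0$ and $\one_E\otimes\omega\le\Gamma_E$, then $\ker T_E\subseteq E\otimes\ker\omega$, so $\omega$ vanishes on $\cN(E)$. Conversely, a small positive multiple of the projection onto $\cN(E)^\perp$ satisfies the constraint. Finally, $\ker T_E\subseteq E\otimes\cN(E)$ gives $d(E)\dim E\le\rank T_E\le q$.
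\end{proof}

When $q<n$ every Kraus operator has a kernel, so $\Gamma_E$ is singular for some subspaces $E$. We therefore cannot always take $\omega$ to be a multiple of the identity. The next lemma shows that each small eigenvalue costs at most $k$ dimensions of the environment.

\begin{lemma}\label{lem:minorant}
Let $B\in\Pos(\C^k\otimes\C^r)$. Suppose that $B\ge\beta\one+H$, where $\beta\in\mathbb R$ and $H$ is Hermitian. Then there is $\omega\in\Pos(\C^r)$ such that
\[
\one\otimes\omega\le B\qquad\text{and}\qquad\Tr\omega\ge\beta r-k\n{H}_1.
\]
\end{lemma}

\begin{proof}
If $\beta\le0$, take $\omega=0$. Assume $\beta>0$. We may also assume that $B$ is invertible, since the general case follows by applying the result to $B+\eta\one$ and taking a convergent subsequence as $\eta\downarrow0$.

Let $\lambda_i$ be the eigenvalues of $B$ that are smaller than $\beta$, with orthonormal eigenvectors $v_i$. Since $\beta-\lambda_i\le-\pair{v_i}{Hv_i}$, we have $\sum_i(\beta-\lambda_i)\le\n{H}_1$. Put
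\[
u_i=\beta/\lambda_i-1,\qquad\rho_i=\Tr_{\C^k}(v_iv_i^*),\qquad\nu=\sum_iku_i\rho_i.
\]
By Lemma \ref{lem:partial},
\[
\beta B^{-1}\le\one+\sum_iu_iv_iv_i^*\le\one\otimes(\one+\nu).
\]
Inversion reverses the order, so $\omega=\beta(\one+\nu)^{-1}$ satisfies $\one\otimes\omega\le B$.

Let $\varphi(t)=t/(1+t)$, so that $\Tr\omega=\beta(r-\Tr\varphi(\nu))$. Since $(\one+\nu)^{-1}\le(\one+ku_i\rho_i)^{-1}$,
\[
\Tr\varphi(\nu)=\sum_i\Tr\big(ku_i\rho_i(\one+\nu)^{-1}\big)\le\sum_i\Tr\varphi(ku_i\rho_i).
\]
Each $\rho_i$ is a state of rank at most $k$. Concavity of $\varphi$ therefore gives $\Tr\varphi(ku_i\rho_i)\le k\varphi(u_i)=k(\beta-\lambda_i)/\beta$. Summing over $i$ completes the proof.
\end{proof}

\section{Existence of Dimension-Reducing Exactly Retrievable Channels}

Lemma \ref{lem:minorant} suggests the following norm on $\Herm(\C^k\otimes\C^r)$:
\[
\n{H}_*=\min\Big\{\n{H_1}_\infty+\frac kr\n{H_2}_1:H=H_1+H_2,\ H_1,H_2\text{ Hermitian}\Big\}.
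\]
Taking $\beta=1-\n{H_1}_\infty$ in that lemma, we see that every $B\ge0$ admits $\omega\ge0$ with
\begin{equation}\label{eq:star}
\one\otimes\omega\le B\qquad\text{and}\qquad\Tr\omega\ge r\big(1-\n{B-\one}_*\big).
\end{equation}
The norm does not increase under conjugation by a contraction. Separating the eigenvalues of $H$ of modulus at most $\theta$ from the others gives $\n{H}_*\le\theta+\frac{k}{r\theta}\n{H}_2^2$. Optimizing over $\theta>0$,
\begin{equation}\label{eq:starF}
\n{H}_*\le2\sqrt{k/r}\,\n{H}_2.
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $k\le n$, $r=\lceil\sqrt{kn}\,\rceil$ and $q\ge kr$, and put $t=\sqrt{kr/q}$. Let $W:\C^n\otimes\C^r\to\C^q$ have independent centered complex Gaussian entries of variance $1/q$. For $X\in\Li(\C^k,\C^n)$ define
\[
\Delta(X)=(X\otimes\one)^*(W^*W-\one)(X\otimes\one).
\]
With probability at least $1-e^{-kn}$, we have $\n{\Delta(X)}_*\le Ct$ for every contraction $X$.
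\end{lemma}

\begin{proof}
Fix a contraction $X$, and write $X=X_0P$ with $X_0$ an isometry and $0\le P\le\one$. Then $\n{\Delta(X)}_*\le\n{\Delta(X_0)}_*$. The matrix $W_0=W(X_0\otimes\one)$ is a $q\times kr$ Gaussian matrix as in Theorem \ref{thm:Gaussian}. Put $u^2=8kn/q$. By that theorem, with probability at least $1-e^{-8kn}$ we can write
\[
W_0=W_1+W_2,\qquad\n{W_1^*W_1-\one}_\infty\le C_0t,\qquad\n{W_2}_2\le u.
\]
Then
\begin{equation}\label{eq:three}
\Delta(X_0)=(W_1^*W_1-\one)+(W_1^*W_2+W_2^*W_1)+W_2^*W_2.
\end{equation}
The second term has Frobenius norm at most $Cu$, and the third has trace norm at most $u^2$. Since $r^2\ge kn$, we have $\frac kru^2\le8t^2$. Using \eqref{eq:starF} and $t\le1$, we obtain $\n{\Delta(X)}_*\le C_1t$ with $C_1$ universal.

The contractions form the unit ball of a real normed space of dimension $2kn$. This ball has a $\frac18$-net with at most $17^{2kn}\le e^{6kn}$ points. With probability at least $1-e^{-kn}$, the preceding estimate holds at every point of the net.

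On this event, let $\mu$ be the maximum of $\n{\Delta(X)}_*$ over all contractions. Let
\[
\Delta(X,Y)=\tfrac14\big(\Delta(X+Y)-\Delta(X-Y)\big)
\]
be the symmetric real-bilinear map associated with $\Delta$. By homogeneity, $\n{\Delta(X,Y)}_*\le2\mu\n{X}_\infty\n{Y}_\infty$. If $X'$ is a point of the net within $\frac18$ of $X$, then $\Delta(X)-\Delta(X')=\Delta(X+X',X-X')$ has norm at most $\mu/2$. Hence $\mu\le C_1t+\mu/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. If $1\le k\le n$, $0<\varepsilon<1$ and $q\ge Ck^{3/2}\sqrt n/\varepsilon^2$, then there is a channel $\Phi:\Li(\C^n)\to\Li(\C^q)$ with $\lceil\sqrt{kn}\,\rceil$ Kraus operators such that $p_k(\Phi)\ge1-\varepsilon$.
\end{theorem}

\begin{proof}
Let $\cZ=\C^r$ with $r=\lceil\sqrt{kn}\,\rceil$, and put $\eta=\varepsilon/2$. Since $kr/q\le2k^{3/2}\sqrt n/q$, for $C$ large Lemma \ref{lem:uniform} provides $W$ such that $\n{\Delta(X)}_*\le\eta$ for every contraction $X$.

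We first normalize $W$. Let $S=r^{-1}\Tr_\cZ(W^*W)$. For a unit vector $x\in\C^n$,
\[
|\pair{x}{Sx}-1|=r^{-1}\big|\pair{e_1e_1^*\otimes\one}{\Delta(xe_1^*)}\big|\le\n{\Delta(xe_1^*)}_*\le\eta,
\]
because $e_1e_1^*\otimes\one$ is a projection of rank $r$. Thus $\n{S-\one}_\infty\le\eta$. The operator
\[
T=r^{-1/2}\,W(S^{-1/2}\otimes\one)
\]
satisfies $\Tr_\cZ(T^*T)=\one$, so it defines a channel $\Phi$.

It suffices to consider subspaces $E$ of dimension exactly $k$. Identify $E$ with $\C^k$ through an isometry $X$. Write $S^{-1/2}X=X_0P$, where $X_0$ is an isometry and $P=(X^*S^{-1}X)^{1/2}$. The operator $\one+\Delta(X_0)$ is positive semidefinite. By \eqref{eq:star} it dominates $\one\otimes\omega$ for some $\omega\ge0$ with $\Tr\omega\ge r(1-\eta)$. Therefore
\[
r\Gamma_E=(P\otimes\one)\big(\one+\Delta(X_0)\big)(P\otimes\one)\ge P^2\otimes\omega\ge(1+\eta)^{-1}\,\one\otimes\omega.
\]
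Theorem \ref{thm:formula} gives $p(\Phi,E)\ge(1-\eta)/(1+\eta)\ge1-\varepsilon$.
\end{proof}

\begin{remark}\label{rem:approximate}
Approximate recovery is cheaper. Repeat the proof of Lemma \ref{lem:uniform} with $r=\lceil\sqrt n\,\rceil$, with $X$ ranging over the Frobenius unit ball, and with $r^{-1}\n{\cdot}_1$ in place of $\n{\cdot}_*$. Now $\n{P}_2\le1$. After conjugation by $P\otimes\one$, the three terms of \eqref{eq:three} have trace norms at most $C_0rt$, $C\sqrt r\,u$ and $u^2$, and $u^2\le8rt^2$. The same net argument gives $\n{\Delta(X)}_1\le Crt\n{X}_2^2$ for all $X$.

For small $t$, normalizing as above gives a channel with
\[
\n{(X\otimes\one)^*\Gamma(X\otimes\one)-X^*X\otimes\one/r}_1\le Ct\n{X}_2^2.
\]
This says that on every $k$-dimensional subspace, $\Phi^c$ is within $Ct$ of a constant channel in the diamond norm. By the information--disturbance theorem \cite{KSW}, each such subspace has a decoding channel with diamond norm error at most $C\sqrt t$. Any fixed positive error is thus attainable with $q=O(k\sqrt n)$. We do not claim that this bound is optimal.
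\end{remark}

\section{A Lower Bound for Exactly Retrievable Channels}

We now show that the factor $k^{3/2}\sqrt n$ is necessary even if arbitrarily small success probabilities are accepted. By Corollary \ref{cor:kernel}, the task is to find a small subspace $E$ with $d(E)=0$. A single relation $\sum_{i=1}^lA(f_i)x_i=0$ imposes only $q$ linear conditions on the vectors $x_i$, yet it can add $l$ dimensions to $\cN(E)$. The next lemma imposes many such relations on the same $l$ vectors.

\begin{lemma}\label{lem:step}
Let $q<n$ and $1\le l\le n$. Let $E\subseteq\cX$ be a subspace with $d=d(E)\ge1$, and put $s=\lceil d/l\rceil$. There is a subspace $E'\supseteq E$ with $\dim E'\le\dim E+l$ and
\[
d(E')\le s\Big\lfloor\frac{qs}{n}\Big\rfloor\le\frac{4qd^2}{nl^2}.
\]
\end{lemma}

\begin{proof}
Choose vectors $f_{b,i}\in\cZ$, for $1\le b\le s$ and $1\le i\le l$, whose classes span $\cZ/\cN(E)$. Consider the $n\times l$ matrices $X$ whose columns $x_1,\dots,x_l$ satisfy
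\[
\sum_{i=1}^lA(f_{b,i})x_i=0\qquad(1\le b\le s).
\]
They form a linear space of dimension at least $nl-qs$. By Theorem \ref{thm:Flanders}, this space contains a matrix $X$ of rank $l-\kappa$ with $\kappa\le\lfloor qs/n\rfloor$. Let $E'=E+\range(X)$.

For each $b$, the tensor $\sum_ix_i\otimes f_{b,i}$ lies in $\ker T_{E'}$. Hence $\cN(E')$ contains $\sum_i\xi_if_{b,i}$ for every $\xi$ in the row space of $X$. This row space has codimension $\kappa$ in $\C^l$. So, for each $b$, the classes of $f_{b,1},\dots,f_{b,l}$ span a subspace of $\cZ/\cN(E')$ of dimension at most $\kappa$. These $s$ subspaces together span $\cZ/\cN(E')$, because $\cN(E)\subseteq\cN(E')$. Thus $d(E')\le s\kappa$, which proves the first inequality.

If $s=1$, then $\lfloor qs/n\rfloor=0$ because $q<n$. If $s\ge2$, then $s\le2d/l$. The second inequality follows in both cases.
\end{proof}

\begin{theorem}\label{thm:algebraic}
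Let $2\le k\le n$. If a channel $\Phi:\Li(\C^n)\to\Li(\C^q)$ is exactly $k$-retrievable, then
\[
q\ge\min\Big\{n,\ \frac{k^{3/2}\sqrt n}{46}\Big\}.
\]
In particular, if $k\ge13n^{1/3}$, then $q\ge n$.
\end{theorem}

\begin{proof}
Suppose that the inequality fails. Then $q<n$ and $q^2\le k^3n/2048$. Let $J\ge0$ be the largest integer with $2^{J+1}-1\le\lfloor k/2\rfloor$, and put $l_j=2^{J-j}$ for $0\le j\le J$. Maximality of $J$ gives $l_0>k/8$.

Start with any subspace $E_0$ of dimension $\lceil k/2\rceil$. For $j=0,\dots,J$, obtain $E_{j+1}$ from $E_j$ by Lemma \ref{lem:step} with $l=l_j$. All these subspaces have dimension at most $\lceil k/2\rceil+2^{J+1}-1\le k$. By Corollary \ref{cor:kernel} they all satisfy $d(E_j)\ge1$, so the lemma applies at each step.

For $0\le j\le J$ put
\[
\theta_j=\frac{4q\,d(E_j)}{nl_j^2}.
\]
Corollary \ref{cor:kernel} gives $d(E_0)\le2q/k$, and so $\theta_0\le512q^2/(nk^3)\le1/4$. Lemma \ref{lem:step} gives $d(E_{j+1})\le\theta_jd(E_j)$, and hence $\theta_{j+1}\le4\theta_j^2$ for $j<J$. By induction, $\theta_J\le1/4$.

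In the last step $l_J=1$, so $s=d(E_J)$ and $qs/n=\theta_J/4<1$. The first inequality of Lemma \ref{lem:step} now gives $d(E_{J+1})=0$, a contradiction. The final assertion follows from $13^{3/2}>46$.
\end{proof}

\section{The Optimal Dependence on the Failure Probability}

It remains to show that the factor $\varepsilon^{-2}$ in Theorem \ref{thm:upper} is necessary. There are two obstructions. If the channel uses many dimensions of its environment, then random orthogonal inputs have overlapping outputs. If it uses few, then one can find approximate versions of the relations in Lemma \ref{lem:step}. Both will be measured by the following consequence of Theorem \ref{thm:Khintchine}.

\begin{lemma}\label{lem:chaos}
Let $B=\sum_{u,v}e_ue_v^*\otimes B_{uv}$ and $D=\sum_{u,v}e_ue_v^*\otimes D_{uv}$ be block matrices, and let $\kappa>0$. Suppose that
\[
\n{D}_\infty\le1,\qquad\n{D^{\pt}}_\infty\le1,\qquad\sum_{u,v}D_{uv}D_{uv}^*\le\kappa\one,\qquad\sum_{u,v}D_{uv}^*D_{uv}\le\kappa\one.
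\]
Let $g_u$ and $g'_v$ be $s\times m$ matrices of standard complex Gaussian entries, all independent. Then
\[
\Ex\Big\|\sum_{u,v}g_u^*g'_v\otimes B_{uv}\Big\|_1\ge c\,sm\,|\pair{D}{B}|\,\min\Big\{1,\sqrt{\frac{m}{s\kappa}}\Big\}.
\]
\end{lemma}

\begin{proof}
Index the entries of the $g_u$ by $\alpha=(u,b,i)$ and those of the $g'_v$ by $\beta=(v,b',l)$. The matrix on the left has coefficients $B_{\alpha\beta}=\delta_{bb'}e_ie_l^*\otimes B_{uv}$. We apply Theorem \ref{thm:Khintchine} with $D_{\alpha\beta}=\delta_{bb'}e_ie_l^*\otimes D_{uv}$.

The pairing equals $sm^2\pair{D}{B}$. The first two of the four norms are at most $\sqrt{sm\kappa}$. The third equals $m\n{D}_\infty$, because $\sum_{i,l}e_ie_l^*\otimes e_ie_l^*$ has norm $m$. The fourth equals $\n{D^{\pt}}_\infty$, because $\sum_{i,l}e_le_i^*\otimes e_ie_l^*$ is unitary. Thus $\mu\le\max\{m,\sqrt{sm\kappa}\}$.
\end{proof}

We next construct the test operator $D$. This is where we use that $\Gamma$ has rank at most $q$.

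\begin{lemma}\label{lem:test}
Let $\Phi:\Li(\cX)\to\Li(\cY)$ be a channel, with $n$ even and $q\le n/64$, and let $1\le r\le\dim\cZ$. There are projections $P_1,P_2$ on $\cX$ of rank $n/2$ with $P_1+P_2=\one$, a projection $\Pi$ on $\cZ$ of rank $r$, and an operator $D=(P_1\otimes\one)D(P_2\otimes\one)$ on $\cX\otimes\cZ$ such that
\[
|\pair{D}{\Gamma}|\ge n/32,\qquad\n{D}_\infty\le1,\qquad\n{D^{\pt}}_\infty\le1,
\]
and at least one of the following holds:
\begin{enumerate}[(a)]
\item\label{case:large} Both $\Tr_\cX(DD^*)$ and $\Tr_\cX(D^*D)$ have operator norm at most $q/r$.
\item\label{case:small} Both $\Tr_\cZ(DD^*)$ and $\Tr_\cZ(D^*D)$ have operator norm at most $4q/n$, and $D=(\one\otimes\Pi)D(\one\otimes\Pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=\Gamma/n$. This is a state with $\Tr_\cZ\tau=\one/n$, and its support projection $P$ has trace at most $q$.

Let $\Pi$ project onto the span of eigenvectors of $\Tr_\cX P$ for its $r$ largest eigenvalues. The remaining eigenvalues are at most $q/r$. Let $Q$ be the spectral projection of $\Tr_\cZ P$ for the interval $[0,4q/n]$. Then $\rank Q\ge3n/4$, so $\Tr((Q\otimes\one)\tau)\ge3/4$. We can therefore choose
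\[
\Theta\in\{Q\otimes(\one-\Pi),\ Q\otimes\Pi\}\qquad\text{with}\qquad\Tr(\Theta\tau)\ge3/8.
\]

Put $D_0=\Theta P\Theta$. Then $0\le D_0\le\one$, $\Tr D_0\le q$, and
\[
\Tr_\cZ D_0\le Q(\Tr_\cZ P)Q\le(4q/n)\one.
\]
In particular, $\n{D_0^{\pt}}_\infty\le1$ by Lemma \ref{lem:partial}. For the first choice of $\Theta$ we similarly have $\Tr_\cX D_0\le(q/r)\one$. By the Cauchy--Schwarz inequality,
\[
\tfrac38\le\Tr(\Theta\tau)=\pair{\tau^{1/2}}{P\Theta\tau^{1/2}}\le\big\|P\Theta\tau^{1/2}\big\|_2=\pair{D_0}{\tau}^{1/2}.
\]

Write $D_0$ and $\tau$ as $n\times n$ block matrices with entries in $\Li(\cZ)$. Their diagonal blocks are positive semidefinite and $\Tr\tau_{jj}=1/n$. Hence
\[
\sum_j\pair{(D_0)_{jj}}{\tau_{jj}}\le\frac{\Tr D_0}{n}\le\frac1{64}.
\]
The off-diagonal blocks therefore contribute at least $\frac9{64}-\frac1{64}=\frac18$ to $\pair{D_0}{\tau}$.

Let $P_1$ be the coordinate projection associated with a uniformly random set of $n/2$ indices. Put $P_2=\one-P_1$ and $D=(P_1\otimes\one)D_0(P_2\otimes\one)$. Every off-diagonal block is retained with the same probability, which is at least $1/4$. So some choice satisfies $|\pair{D}{\tau}|\ge1/32$.

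The bounds on $\n{D}_\infty$ and $\n{D^{\pt}}_\infty$ pass from $D_0$ to $D$; for the latter, transpose the factor $\cZ$. Finally,
\[
DD^*\le(P_1\otimes\one)D_0(P_1\otimes\one),\qquad D^*D\le(P_2\otimes\one)D_0(P_2\otimes\one).
\]
Taking partial traces gives \eqref{case:large} for the first choice of $\Theta$ and \eqref{case:small} for the second.
\end{proof}

\begin{proposition}\label{prop:analytic}
Let $n$ be even, $q\le n/64$ and $1\le m\le n/2$, and let $r=sm$ for a positive integer $s$. If a channel $\Phi:\Li(\C^n)\to\Li(\C^q)$ satisfies $p_{2m}(\Phi)\ge1-\varepsilon$, then
\[
\varepsilon+\frac m{\sqrt n}\ge c\,\min\Big\{1,\ \sqrt{\frac{mr}q},\ m\sqrt{\frac n{qr}}\Big\}.
\]
\end{proposition}

\begin{proof}
By adding zero Kraus operators we may assume $\dim\cZ\ge r$. Take $P_1,P_2,\Pi$ and $D$ from Lemma \ref{lem:test}, and let $\cX_i=\range(P_i)$.

For every nonzero $E$ with $\dim E\le2m$, Theorem \ref{thm:formula} gives $\omega_E\ge0$ with $\Tr\omega_E\ge1-\varepsilon$ and $\one_E\otimes\omega_E\le\Gamma_E$. For $x\in E$ define $L_E(x)f=(\Gamma_E-\one_E\otimes\omega_E)^{1/2}(x\otimes f)$. Then, for $x,y\in E$,
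\begin{equation}\label{eq:remainder}
G(x)^*G(y)=\pair{x}{y}\,\omega_E+L_E(x)^*L_E(y),\qquad\n{L_E(x)}_2^2\le\varepsilon\n{x}^2.
\end{equation}
The inequality follows by taking the trace of the identity with $y=x$.

\medskip\noindent\emph{Case 1: alternative \eqref{case:large} of Lemma \ref{lem:test} holds.}
Apply Lemma \ref{lem:chaos} to $B=(P_1\otimes\one)\Gamma(P_2\otimes\one)$, with blocks indexed by the basis of $\cX$. Use Gaussian matrices of size $1\times m$ and $\kappa=q/r$. By \eqref{eq:Gamma}, the random matrix in that lemma is
\[
M=\big[G(x_i)^*G(y_l)\big]_{i,l=1}^m,
\]
where the $x_i$ and $y_l$ are independent standard Gaussian vectors in $\cX_1$ and $\cX_2$, respectively. Since $\pair{D}{B}=\pair{D}{\Gamma}$, we obtain
\[
\Ex\n{M}_1\ge c\,mn\min\{1,\sqrt{mr/q}\}.
\]
Let $E$ be the span of these $2m$ vectors. Since $x_i\perp y_l$, formula \eqref{eq:remainder} gives $M=[L_E(x_i)^*L_E(y_l)]_{i,l}$. This is a block column times a block row, so
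\[
\n{M}_1\le\varepsilon\Big(\sum_i\n{x_i}^2\Big)^{1/2}\Big(\sum_l\n{y_l}^2\Big)^{1/2}.
\]
Thus $\Ex\n{M}_1\le\varepsilon mn/2$, and hence $\varepsilon\ge c\min\{1,\sqrt{mr/q}\}$.

\medskip\noindent\emph{Case 2: alternative \eqref{case:small} of Lemma \ref{lem:test} holds.}
After a unitary change of Kraus operators, $\Pi$ projects onto the span $\C^r$ of the first $r$ basis vectors of $\cZ$. Label the columns of an $r\times r$ matrix $F$ as $f_{b,i}$, where $1\le b\le s$ and $1\le i\le m$. Define
\[
T_F:\cX^m\to\cY^s,\qquad T_F(x_1,\dots,x_m)=\Big(\sum_{i=1}^mA(f_{b,i})x_i\Big)_{b=1}^s.
\]
Equivalently, $T_F=\sum_{a\le r}F_a\otimes A_a$, where $F_a$ is the $a$-th row of $F$ arranged as an $s\times m$ matrix. Put
\[
M(F,F')=(\one\otimes P_1)T_F^*T_{F'}(\one\otimes P_2)=\sum_{a,a'\le r}F_a^*F'_{a'}\otimes P_1A_a^*A_{a'}P_2.
\]
Apply Lemma \ref{lem:chaos} with blocks $B_{aa'}=P_1A_a^*A_{a'}P_2$, indexed now by the basis of $\C^r$, and with $\kappa=4q/n$. Again $\pair{D}{B}=\pair{D}{\Gamma}$. For independent standard Gaussian $r\times r$ matrices $g,g'$ we get
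\[
\Ex\n{M(g,g')}_1\ge c\,rn\min\{1,m\sqrt{n/(qr)}\}.
\]
The map $M$ is sesquilinear, and every contraction is a convex combination of unitaries. Hence $\n{M(g,g')}_1$ is at most $\n{g}_\infty\n{g'}_\infty$ times the maximum of $\n{M(F,F')}_1$ over unitaries. Theorem \ref{thm:Gaussian} gives $\Ex\n{g}_\infty\le C\sqrt r$. So there are unitaries $F,F'$ for which $M=M(F,F')$ satisfies
\begin{equation}\label{eq:Mlower}
\n{M}_1/n\ge c\min\{1,m\sqrt{n/(qr)}\}.
\end{equation}
We finish by proving that $\n{M}_1/n\le\varepsilon+m/\sqrt n$.

Define
\[
w(x)=\sum_{a\le r}\n{A_ax}^2=\Tr\big(\Pi\,G(x)^*G(x)\big),
\]
and let $w_*$ be its maximum on the unit sphere, attained at $x_*$. If $\dim E\le2m$ and $x\in E$ is a unit vector, then \eqref{eq:remainder} gives
\[
\Tr(\Pi\omega_E)\le w(x)\le\Tr(\Pi\omega_E)+\varepsilon.
\]
Applying this to the span of $x$ and $x_*$ shows that $w(x)\ge w_*-\varepsilon$ for every unit vector $x$. Consequently,
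\begin{equation}\label{eq:weight}
w_*-2\varepsilon\le\Tr(\Pi\omega_E)\le1\qquad\text{whenever }1\le\dim E\le2m.
\end{equation}

Regard $M$ as an operator from $\cX_2^m$ to $\cX_1^m$, and choose a unitary $U:\cX_2^m\to\cX_1^m$ with $\Tr(U^*M)=\n{M}_1$. Let $y=(y_i)$ be a centered complex Gaussian vector in $\cX_2^m$ with covariance $(2/n)\one$, and put $x=(x_i)=Uy$. Then
\begin{equation}\label{eq:cross}
\Ex\pair{T_Fx}{T_{F'}y}=\Ex\pair{Uy}{My}=2\n{M}_1/n.
\end{equation}
The vectors $x_1,\dots,x_m$ are independent, centered and identically distributed, with $\Ex\n{x_i}^2=1$. The $f_{b,i}$ form an orthonormal basis of $\C^r$. Therefore
\begin{equation}\label{eq:squares}
\Ex\n{T_Fx}^2=\sum_{b,i}\Ex\n{A(f_{b,i})x_1}^2=\Ex\,w(x_1)\le w_*,
\end{equation}
and in the same way $\Ex\n{T_{F'}y}^2\le w_*$.

Let $E$ be the span of $x_1,\dots,x_m,y_1,\dots,y_m$, let $\Lambda$ be the Gram matrix of these vectors, and put $\xi=\n{\Lambda-\one}_2$. Since $\cX_1\perp\cX_2$, the matrix $\Lambda-\one$ consists of two diagonal $m\times m$ blocks. Every entry of these blocks has mean square $2/n$, so $\Ex\xi\le2m/\sqrt n$. Consider the vectors
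\[
z_b=\sum_ix_i\otimes f_{b,i}-\sum_iy_i\otimes f'_{b,i}\in E\otimes\cZ.
\]
Using $\Gamma_E\ge\one_E\otimes\omega_E$, then $\Lambda\otimes\omega_E\ge(1-\xi)\one\otimes\omega_E$, and finally \eqref{eq:weight}, we obtain
\begin{align*}
\n{T_Fx-T_{F'}y}^2=\sum_b\n{Tz_b}^2
&\ge\sum_b\pair{z_b}{(\one\otimes\omega_E)z_b}\\
&\ge(1-\xi)\sum_{b,i}\big(\pair{f_{b,i}}{\omega_Ef_{b,i}}+\pair{f'_{b,i}}{\omega_Ef'_{b,i}}\big)\\
&=2(1-\xi)\Tr(\Pi\omega_E)\ \ge\ 2(w_*-2\varepsilon-\xi).
\end{align*}
Take expectations of the first and last expressions. By \eqref{eq:cross} and \eqref{eq:squares},
\[
2w_*-4\n{M}_1/n\ge2w_*-4\varepsilon-4m/\sqrt n.
\]
Together with \eqref{eq:Mlower}, this completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For $2\le k\le n$ and $0<\varepsilon<1$, let $q(n,k,\varepsilon)$ be the least $q$ for which there is a channel $\Phi:\Li(\C^n)\to\Li(\C^q)$ with $p_k(\Phi)\ge1-\varepsilon$. There are universal constants $c,C>0$ such that
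\[
c\,\min\Big\{n,\frac{k^{3/2}\sqrt n}{\varepsilon^2}\Big\}\le q(n,k,\varepsilon)\le C\,\min\Big\{n,\frac{k^{3/2}\sqrt n}{\varepsilon^2}\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and the identity channel.

For the lower bound, suppose that $p_k(\Phi)\ge1-\varepsilon$. Let $c_1\le1/128$ be a small universal constant, to be fixed below. If $q>c_1n$ there is nothing to prove, so assume $q\le c_1n$. Theorem \ref{thm:algebraic} gives
\[
k^{3/2}\sqrt n\le46q<n,
\]
and in particular $k<n$. Restrict $\Phi$ to an input subspace of even dimension $n'\in\{n-1,n\}$. Then $k\le n'$ and $q\le2c_1n'\le n'/64$. Put
\[
m=\lfloor k/2\rfloor,\qquad r=m\big\lceil\sqrt{n'/m}\,\big\rceil,\qquad\delta=\Big(\frac{m^{3/2}\sqrt{n'}}{q}\Big)^{1/2}.
\]
We have $\delta\le7$ and $\sqrt{mn'}\le r\le2\sqrt{mn'}$. Hence all three entries of the minimum in Proposition \ref{prop:analytic} are at least $\delta/7$. It follows that
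\[
\varepsilon+m/\sqrt{n'}\ge c_2\delta
\]
for a universal constant $c_2$ that does not depend on $c_1$. On the other hand,
\[
m/\sqrt{n'}=\delta\,(m/n')^{1/4}(q/n')^{1/2}\le\sqrt{2c_1}\,\delta.
\]
Choose $c_1$ so that $\sqrt{2c_1}\le c_2/2$. Then $\varepsilon\ge c_2\delta/2$. Since $m\ge k/3$ and $n'\ge n/2$, this gives $q\ge ck^{3/2}\sqrt n/\varepsilon^2$.
\end{proof}

\section{Stability with respect to the Bures--Wasserstein Distance and the Relative Entropy}

Any two elements of $\cP_k$ are supported on a common subspace of dimension at most $2k$. An exactly $2k$-retrievable channel is therefore $\cP_k$-phase retrievable. The retrieval probability also controls the stability of this retrieval. Recall that
\[
d_{BW}(\rho,\sigma)^2=\Tr\rho+\Tr\sigma-2\n{\sqrt\rho\sqrt\sigma}_1.
\]
We write $S(\rho\|\sigma)\in[0,\infty]$ for the relative entropy of two states.

\begin{corollary}\label{cor:stability}
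Let $1\le k\le n$ and $0<\varepsilon<1$. There is a channel $\Phi:\Li(\C^n)\to\Li(\C^q)$ with $q\le Ck^{3/2}\sqrt n/\varepsilon^2$ such that, for all $\rho,\sigma\in\cP_k$,
\begin{gather*}
(1-\varepsilon)\n{\rho-\sigma}_1\le\n{\Phi(\rho)-\Phi(\sigma)}_1\le\n{\rho-\sigma}_1,\\
(1-\varepsilon)\,d_{BW}(\rho,\sigma)^2\le d_{BW}(\Phi(\rho),\Phi(\sigma))^2\le d_{BW}(\rho,\sigma)^2.
\end{gather*}
If $\rho,\sigma\in\cP_k$ are states, then also
\[
(1-\varepsilon)\,S(\rho\|\sigma)\le S(\Phi(\rho)\|\Phi(\sigma))\le S(\rho\|\sigma).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} with $\min\{2k,n\}$ in place of $k$. Let $E$ be a subspace of that dimension supporting $\rho$ and $\sigma$, and let $\cR$ attain $p=p(\Phi,E)\ge1-\varepsilon$. The map
\[
Y\mapsto\cR(Y)\oplus\big(\Tr Y-\Tr\cR(Y)\big)
\]
is a channel. It sends $\Phi(X)$ to $pX\oplus(1-p)\Tr X$ for every $X\in\Li(E)$.

None of the three quantities increases under channels \cite{Wat}, which gives the upper bounds. Each is additive over direct sums and homogeneous of degree one, and the second summand contributes a nonnegative amount. Applying the channel above to $\Phi(\rho)$ and $\Phi(\sigma)$ therefore gives the lower bounds.
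\end{proof}

\begin{remark}
For general $\cP_k$-phase retrievable positive maps with $k>1$, the result of \cite[Sec.~9]{CI} is H\"older stability in $d_{BW}$. For measurements, Lipschitz stability is impossible when $k>1$ \cite[Thm.~4.9]{BD}. Corollary \ref{cor:stability} gives channels with Lipschitz constant close to one and, for fixed $k$ and $\varepsilon$, output dimension $O(\sqrt n)$. Some restriction on the rank is needed: by \cite{BGSW}, a non-unitary channel with $q\le n$ cannot preserve a fixed positive fraction of the relative entropy of all pairs of states.
\end{remark}

\end{document}
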